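# Dimension-Free Learning from a Single Trajectory under Geometric Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a geometrically mixing automaton with an unrestricted number of states can be learned from one trajectory of length $t$. The alphabet has a fixed size $q$, and the loss is the average Kullback–Leibler error of next-symbol predictions. For probabilistic automata whose hidden chain mixes at rate $\theta$, the minimax risk is $t^{-\gamma+o(1)}$ with $\gamma=\ln(1/\theta)/\ln(q/\theta)$. For stochastic weighted automata that mix in the cone norm, with $q\ge5$, it is $\Theta(1/\ln t)$, even if mixing is complete after one step. For probabilistic automata that mix completely in a fixed number of steps, with $q\ge 4$, it is $e^{\Theta(\sqrt{\ln t})}/t$. Thus the two classes for which Balle and Maillard (2017) proved identical Hankel concentration bounds have exponentially different sample complexities. Our upper bounds are information-theoretic.

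## 1. Introduction

Spectral methods learn a sequential model in two steps: they estimate a Hankel matrix, and then they factor it (Hsu et al., 2012; Balle et al., 2014). Balle & Maillard (2017) analyzed the first step when the data is a single trajectory of a geometrically mixing automaton. Their error bound, of order $t^{-1/2}$ for a fixed Hankel block, has two notable features. It does not involve the number of states. It is also the same for probabilistic finite automata (PFA, their Theorem 3) and for stochastic weighted finite automata (SWFA, their Theorem 5). The size and conditioning of the automaton enter only in the second step. This raises the question of whether a better second step could remove them, leaving a learning guarantee that depends on mixing alone.

Existing guarantees use other resources. Han et al. (2024) found the optimal prediction risk for hidden Markov models with a given number of states, and this risk grows with that number. Csiszár & Talata (2010) allow infinite memory, but require next-symbol probabilities to depend weakly on the remote past, which mixing does not imply. Sharan et al. (2018) showed that windows of length $L$ predict with error $I/L$ when past and future share information $I$. Since there are $q^L$ windows, this leads to a rate of only $1/\ln t$.

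On the negative side, Skorski (2026) shows that binary Markov sources of order $d$ remain hard to learn near a memoryless source, whose window chain mixes in $d$ steps. A recent preprint (arXiv:2612.21956) shows that fast mixing does not make short contexts sufficient in continuous-state models. Neither result gives the minimax rate under mixing alone on a fixed alphabet.

This paper computes that rate in three settings.

1. For PFA mixing at rate $\theta$, the minimax risk is polynomial in $t$, and we find its exact exponent for every $q\ge2$ (Section 3).
2. For mixing SWFA with $q\ge5$, it is $\Theta(1/\ln t)$, so no algorithm has a dimension-free polynomial guarantee. For $n$ states and $t\ge n^2\ln t$, even one-step mixing improves the risk by at most a logarithmic factor (Section 4).
3. For PFA that mix completely in a fixed number of steps, with $q\ge4$, it is $e^{\Theta(\sqrt{\ln t})}/t$ (Section 5).

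Finitely dependent processes need not be block factors of i.i.d. sequences (Aaronson et al., 1989; Burton et al., 1993). Results (2) and (3) turn this distinction into an exponential statistical gap.

Our main tool represents a mixing PFA of any size by a signed renewal equation of bounded dimension. It is a quantitative form of two classical ideas: Doeblin kernels are quasi-compact (Yosida & Kakutani, 1941), and a product of two weakly compact operators on $L^1$ is compact (Dunford & Pettis, 1940). We pass from covers to predictors as in Yang & Barron (1999), with restarts as in Veness et al. (2013). The lower bound for SWFA hides a parity check in an automaton, as Mossel & Roch (2006) did, but spreads it so that erasing any one of its terms destroys it.

Section 2 fixes notation. Complete proofs are in the Supplementary Material.

## 2. Background

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $\epsilon$ be the empty word. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence.

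**Weighted and probabilistic automata.** A weighted automaton $\mathbb A=\langle\alpha,\beta,\{A_\sigma\}\rangle$ with $n$ states computes $f(w)=\alpha^\top A_w\beta$, where $A_w=A_{w_1}\cdots A_{w_\ell}$. Put $A=\sum_\sigma A_\sigma$. The automaton is a SWFA if $f(w)$ is the probability that some random sequence $x_1x_2\cdots$ begins with $w$. It is a PFA if $\alpha$ is a probability vector, the $A_\sigma$ are nonnegative, $A$ is row-stochastic, and $\beta=\mathbf 1$. We take general SWFA to be minimal. We do not require this of PFA.

**Cones and mixing.** We follow Balle & Maillard (2017, Section 4.1). A minimal SWFA satisfies $A\beta=\beta$. It has a proper cone $\mathcal K$ with $\beta$ in its interior, such that $A_\sigma\mathcal K\subseteq\mathcal K$ and $\alpha$ is nonnegative on $\mathcal K$. The norm $\|\cdot\|_\beta$ has unit ball $\{v:\beta\pm v\in\mathcal K\}$, and $\|\cdot\|_{\beta,*}$ is its dual. For a PFA we use the nonnegative orthant, so the dual norm is $\ell_1$. The mixing coefficients are

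$$\mu_j=\sup_{a\ne0,\ a^\top\beta=0}\frac{\|a^\top A^j\|_{\beta,*}}{\|a\|_{\beta,*}} .$$

Since $A$ maps the unit ball into itself, $\mu_j\le1$.

For $C\ge1$ and $\theta\in(0,1)$, let $\mathcal P(C,\theta)$ be the class of all PFA with $\mu_j\le C\theta^j$ for every $j$. Let $\mathcal W(C,\theta)$ be the corresponding class of SWFA. These are the hypotheses of the two theorems of Balle and Maillard quoted above. Let $\mathcal P_b$ and $\mathcal W_b$ be the classes with $\mu_b=0$. None of these classes restricts the number of states. Our results for SWFA hold however the cone is chosen.

A *state vector* is a vector $a$ that is nonnegative on $\mathcal K$ and has $a^\top\beta=1$. Conditioning on a history $u$ replaces $\alpha^\top$ by the state vector $\alpha^\top A_u/f(u)$.

**Lemma 1 (Forgetting)** *There is a state vector $\pi$ with $\pi^\top A=\pi^\top$. Put $f^\infty(w)=\pi^\top A_w\beta$. From any state vector, the law of $x_{j+1:j+\ell}$ is within total variation $\mu_j$ of $f^\infty$ on $\Sigma^\ell$, for all $j$ and $\ell$.*

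**Learning from a single trajectory.** A learner predicts each symbol from the preceding ones. Its predictions form a distribution $Q$ on $\Sigma^t$. If $\rho^t_{\mathbb A}$ is the law of $x_{1:t}$, the minimax risk of a class $\mathcal C$ is

$$\mathcal R_t(\mathcal C)=\inf_Q\sup_{\mathbb A\in\mathcal C}\frac1t\,\mathrm{KL}(\rho^t_{\mathbb A}\,\|\,Q).$$

By the chain rule, this is the expected KL error of the next-symbol prediction, averaged along the trajectory. All our lower bounds use the following standard fact.

**Lemma 2 (Information bound)** *Suppose $\mathbb A_\Phi\in\mathcal C$ is indexed by independent labels $\Phi(u)$. Then $t\mathcal R_t(\mathcal C)\ge\sum_u I(\Phi(u);x_{1:t})$. A uniform binary label that can be decoded from $x_{1:t}$ with error probability at most $1/10$ contributes at least $1/3$.*

## 3. Single-Trajectory Learning of PFA

We first show that a mixing PFA is approximately described by a number of parameters that does not depend on its size. We then turn this description into a predictor.

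### 3.1. Mixing PFA Are Nearly of Bounded Rank

For a family of matrices $X=(X_w)_{w\in\Sigma^\ell}$ define

$$\|X\|=\max_i\sum_{w}\sum_{i'}|X_w(i,i')| .$$

Families are multiplied by the rule $(XY)_{uv}=X_uY_v$, and $\|XY\|\le\|X\|\|Y\|$. A single matrix is a family with $\ell=0$. For a PFA, the family $\mathbf A_\ell=(A_w)_{w\in\Sigma^\ell}$ has norm one.

A *$(B,d,\lambda)$-decomposition* of a PFA is an identity $\mathbf A_B=K+E$ in which $\|E\|\le\lambda$ and the rows of all the $K_w$ together span a space of dimension less than $d$.

**Lemma 3 (Decomposition)** *Let $b\ge1$, $m\ge2$, $\eta>0$ and $B=bm$. Every PFA has a $(B,d,\lambda)$-decomposition with*

$$d=\lfloor m^2q^B\eta^{-2}\rfloor+1,\qquad \lambda=(m+1)\mu_b^{\,m-1}+m^2q^B\eta .$$

The error $\lambda$ is not small enough to be discarded. Instead, we treat each use of $K$ as a renewal and keep the excursions through $E$ between renewals. An excursion of $j$ blocks has weight of order $\lambda^j$ and is described by about $d^2q^{Bj}$ numbers.

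Call a set $\mathcal N$ of PFA a *$\delta$-cover* of $\mathcal C$ if each $\mathbb A\in\mathcal C$ has a representative $\mathbb A'\in\mathcal N$ such that, for every $\ell\ge1$, the laws $f^\infty_{\mathbb A}$ and $f^\infty_{\mathbb A'}$ on $\Sigma^\ell$ are within total variation $\ell\delta$.

**Lemma 4 (Covering)** *Suppose every PFA in $\mathcal C$ has a $(B,d,\lambda)$-decomposition, where $0<\lambda\le1/2$. Let $k\ge1$ and $D=4d^2q^{Bk}$. Then $\mathcal C$ has a $\delta$-cover with*

$$\delta=22d^2\lambda^k,\qquad \ln|\mathcal N|\le D\ln(5dD\lambda^{-k}).$$

### 3.2. Learning Algorithm

A representative is reliable only for about $1/\delta$ steps. Algorithm 1 therefore allows it to restart. Each restart spends $h$ symbols waiting for the process to mix.

> **Algorithm 1: Mixture with Restarts**
>
> **Input:** horizon $t$, cover $\mathcal N$, integer $h\ge1$
>
> Halve $[1,t]$ recursively, as evenly as possible, down to singletons.
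>
> **foreach** $\mathbb A'\in\mathcal N$ and each interval $J$ of this tree, from the leaves up, **do**
>
> - Let $Q^0_J$ be uniform on the first $\min(h,|J|)$ symbols and, independently, equal to $f^\infty_{\mathbb A'}$ on the rest.
> - If $J$ is a singleton, let $Q_J=Q_J^0$.
> - If $J$ has halves $J',J''$, let $Q_J=\frac12Q^0_J+\frac12Q_{J'}\otimes Q_{J''}$.
>
> **return** the average $Q$ of the distributions $Q_{[1,t]}$ over $\mathbb A'\in\mathcal N$

**Lemma 5 (From covers to predictors)** *If $\mathcal N$ is a $\delta$-cover of $\mathcal C$ and $\mu_h\le1/t$ throughout $\mathcal C$, then for every $\mathbb A\in\mathcal C$,*

$$\mathrm{KL}(\rho^t_{\mathbb A}\|Q)\le\ln|\mathcal N|+\big(3+2t\delta\lceil\log_2t\rceil\big)\ln(8q^h).$$

### 3.3. The Minimax Rate

**Theorem 1 (Mixing PFA)** *Fix $q\ge2$, $C\ge1$ and $\theta\in(0,1)$. As $t\to\infty$,*

$$\mathcal R_t(\mathcal P(C,\theta))=t^{-\gamma+o(1)},\qquad\gamma=\frac{\ln(1/\theta)}{\ln(q/\theta)} .$$

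The exponent balances two terms. Keeping excursions of length up to $L$ costs about $q^L/t$ in estimation, and dropping the longer ones costs about $\theta^L$. The lower bound uses an automaton that stores an independent bit at the end of each excursion of length $L$.

**Remark 1** *The polynomial rate does not come from short memory. Take i.i.d. hidden signs $s_j$ and emit $(s_{j-1}s_j,y_j)$, where $y_j$ is a sign with conditional mean $\eta s_j$. This two-state PFA has $\mu_1=0$. A long history determines the current sign almost exactly, whereas the last $L$ symbols give an advantage of only $O(\eta\sqrt L)$. When $\eta$ is a small multiple of $L^{-1/2}$, every Markov predictor of order $L$ has long-run risk $\Omega(1/L)$.*

## 4. The Case of Stochastic WFA

Lemma 3 uses the entrywise nonnegativity of the transition matrices. We now show that an invariant cone is no substitute for it.

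### 4.1. A Family of Finitely Dependent Automata

Let $r\ge2$ and $k\ge m\ge1$, and fix a table $\Phi:\mathbb Z_r^k\to\mathbb Z_r^m$. We use the $r^2+1$ letters $\{\#\}\cup\mathbb Z_r^2$.

Start from an i.i.d. sequence $(y_i)_{i\in\mathbb Z}$. Each $y_i$ equals $\#$ with probability $p=1/(k+1)$, and is otherwise a uniform pair $(u_i,z_i)$. A *frame* is an interval $[i,i+k]$ consisting of a $\#$ followed by $k$ pairs. Distinct frames are disjoint. In each frame, overwrite the last $m$ values of $z$ so that

$$\sum_{\substack{1\le j\le k\\ j\equiv c \ (\mathrm{mod}\ m)}}z_{i+j}=\Phi_c(u_{i+1},\dots,u_{i+k}),\qquad c=1,\dots,m. \tag{1}$$

The resulting stationary process $x$ is a finite-range function of $y$, so some PFA generates it. Let $\mathbb A_\Phi$ be its minimal SWFA.

**Lemma 6 (Mixing and size)** *For every $\Phi$, the automaton $\mathbb A_\Phi$ has $\mu_j=0$ for all $j\ge2m-1$. If $r=2$, $m=1$ and $k$ is even, it has fewer than $3\cdot2^{k/2}$ states.*

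**Lemma 7 (Cost of the table)** *If $\mathcal C$ contains $\mathbb A_\Phi$ for every $\Phi$, then*

$$t\mathcal R_t(\mathcal C)\ge0.3\,m\ln r\cdot\min\Big\{r^k,\Big\lfloor\frac t{2k+1}\Big\rfloor\Big\}.$$

The mixing time does not depend on $k$, while the table has $r^k$ entries. For $k\approx\log_rt$, the learner meets a new entry about once every $k$ steps throughout the trajectory.

### 4.2. Minimax Rates for SWFA

Define the mixing time $\tau=\sum_{j\ge0}\min\{1,C\theta^j\}$.

**Theorem 2 (Mixing SWFA)** *Fix $q\ge5$, $C\ge2$ and $\theta\in(0,1)$. For all sufficiently large $t$,*

$$\frac1{1000}\cdot\frac{\tau\ln^2q}{\ln t}\le\mathcal R_t(\mathcal W(C,\theta))\le7\cdot\frac{\tau\ln^2q}{\ln t}.$$

*For fixed $q\ge5$, the risk is also $\Theta(1/\ln t)$ on $\mathcal W_1$, and on $\mathcal W(C,\theta)$ for every fixed $C\ge1$ and $\theta\in(0,1)$.*

Reaching risk $\varepsilon$ therefore takes $\varepsilon^{-1/\gamma+o(1)}$ symbols for mixing PFA, and $e^{\Theta(1/\varepsilon)}$ symbols for mixing SWFA.

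The next result restores the number of states. Let $\mathcal W^{(n)}$ be the class of all SWFA with at most $n$ states, with no mixing assumption.

**Theorem 3 (SWFA of bounded size)** *There are absolute constants $c,c'>0$ such that for $q\ge5$, $n\ge6$ and $t\ge5$,*

$$c\min\Big\{\frac{n^2}t,\frac1{\ln t}\Big\}\le\mathcal R_t(\mathcal W_1\cap\mathcal W^{(n)})\le\mathcal R_t(\mathcal W^{(n)})\le c'\,\frac{qn^2\ln(qnt)}t .$$

The last inequality is a standard parameter count, included for comparison.

**Remark 2** *All the hard processes are generated by PFA. What separates Theorems 1 and 2 is the representation in which mixing is measured. Together the theorems show that, for every $(C,\theta)$, some PFA on five letters has a minimal SWFA that mixes in one step, although no equivalent PFA of any size is $(C,\theta)$-mixing.*

## 5. The Perfectly Mixing Case

Letting $\theta\to0$ in Theorem 1 gives a rate of $t^{-1+o(1)}$ on $\mathcal P_b$. This class contains every process $x_j=F(s_{j-b},\dots,s_j)$ with i.i.d. finite-valued $s_j$, however many values they take. We identify the order of the correction.

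**Theorem 4 (Perfectly mixing PFA)** *Fix $q\ge4$ and $b\ge1$. As $t\to\infty$,*

$$\mathcal R_t(\mathcal P_b)=\frac{e^{\Theta(\sqrt{\ln t})}}t .$$

The lower bound again hides a table with $2^k$ entries behind a parity. This time each step of the computation passes through an independent hidden state and loses a factor $2^{-k}$. The total signal is about $2^{-k^2}$, so $k$ can reach order $\sqrt{\ln t}$. The upper bound shows that a loss of this order is unavoidable.

## 6. Conclusion

For PFA, the mixing hypothesis of Balle and Maillard yields a dimension-free learning guarantee, with the exponent of Theorem 1 and no better. For SWFA on at least five letters, it yields only a logarithmic rate. A polynomial guarantee for that class must therefore involve a further quantity, such as the number of states or a singular value. We have not shown that the rate of Theorem 1 is attainable in polynomial time, and our lower bounds for SWFA do not cover smaller alphabets.

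---

# Supplementary Material

## A. Preliminary Lemmas

We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

We also use the following inequality for distributions $\nu,\nu'$ on a finite set:

$$\nu\{v:\nu(v)>2\nu'(v)\}\le2\,\mathrm{TV}(\nu,\nu'). \tag{2}$$

It holds because $\nu(v)\le2(\nu(v)-\nu'(v))$ on this set.

**Proof of Lemma 1:** State vectors have dual norm one. They form a compact convex set that $a^\top\mapsto a^\top A$ maps into itself, so there is a fixed point $\pi$.

For $G\subseteq\Sigma^\ell$ put $v=\sum_{w\in G}A_w\beta$. Both $v$ and $\beta-v$ lie in $\mathcal K$, so $\|2v-\beta\|_\beta\le1$. Since $(a-\pi)^\top A^j\beta=0$,

$$|(a-\pi)^\top A^jv|=\tfrac12|(a-\pi)^\top A^j(2v-\beta)|\le\tfrac12\mu_j\|a-\pi\|_{\beta,*}\le\mu_j.\qquad\square$$

**Proof of Lemma 2:** For every $Q$ we have $\mathbb E_\Phi\mathrm{KL}(\rho^t_{\mathbb A_\Phi}\|Q)\ge I(\Phi;x_{1:t})$. Independence of the labels and subadditivity of conditional entropy give $I(\Phi;x_{1:t})\ge\sum_uI(\Phi(u);x_{1:t})$. By Fano's inequality, a decodable bit contributes at least $\ln2-H(0.1)>1/3$, where $H$ is the binary entropy. $\square$

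## B. Upper Bounds for Probabilistic Automata

**Proof of Lemma 3:**

**Step 1: Splitting one block.** For $w\in\Sigma^b$ define

$$F_w(i,i')=A_w(i,i')\min\{1,\pi(i')/A^b(i,i')\},$$

with value zero when $A^b(i,i')=0$. Put $S=\mathbf A_b-F$. Both families are nonnegative, $\|F\|\le1$, and $F_w(i,i')\le\pi(i')$. Moreover,

$$\|S\|=\max_i\sum_{i'}\big(A^b(i,i')-\pi(i')\big)_+\le\mu_b .$$

**Step 2: Expanding $m$ blocks.** In $\mathbf A_B=(F+S)^m$, the terms with at most one factor $F$ have total norm at most $(m+1)\mu_b^{m-1}$. We put them in $E$. Grouping the other terms by their first two factors $F$ gives at most $m^2$ families

$$S^aF\,S^{a'}F\,\mathbf A_b^{\,m-2-a-a'} .$$

Fix one such family and one word of length $B$. The corresponding matrix has the form $XF_vX'$, where $F_v$ comes from the second $F$ and $X'$ is substochastic.

Every row of $X$ lies entrywise between $0$ and $\pi^\top$. Indeed, this is true after the first $F$. Each later factor $S_w$ preserves it, because $\pi^\top S_w\le\pi^\top A^b=\pi^\top$. So each row of $X$ has the form $(\psi(i)\pi(i))_i$ with $0\le\psi\le1$.

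**Step 3: Truncation.** On densities with respect to $\pi$, the matrix $F_v$ acts as the operator

$$(T\psi)(i')=\sum_i\pi(i)\psi(i)\frac{F_v(i,i')}{\pi(i')} .$$

Here indices range over the support of $\pi$, outside which the columns of $X$ and $F_v$ vanish. The kernel takes values in $[0,1]$, so $T$ has Hilbert–Schmidt norm at most one on $L^2(\pi)$. Hence at most $\eta^{-2}$ of its singular values exceed $\eta$.

Keeping only those gives an operator $T'$ with

$$\|(T-T')\psi\|_{L^1(\pi)}\le\|(T-T')\psi\|_{L^2(\pi)}\le\eta .$$

Replacing $T$ by $T'$ turns $XF_vX'$ into a matrix of rank at most $\eta^{-2}$, and changes each row by at most $\eta$ in $\ell_1$. Let $K$ be the sum of the modified families. There are at most $m^2q^B$ pairs of a family and a word, which gives both bounds. $\square$

**Proof of Lemma 4:**

**Step 1: Coordinates.** Write $M=\mathbf A_B=K+E$. Take an Auerbach basis, for the $\ell_1$ norm, of the span of the rows of $K$. Let $V$ be the $d\times n$ matrix whose first row is $\pi^\top$, followed by this basis and then by zero rows. Expanding the rows of $K$ in the basis gives $K=UV$ with

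$$\|V\|\le1,\qquad\|U\|\le d\|K\|\le2d .$$

**Step 2: A renewal equation.** Regard a family $X$ as the formal series $\sum_wX_w\,w$ in noncommuting letters. Define

$$Y=V(I-M)^{-1}\beta,\qquad Z=I+V(I-M)^{-1}U,$$
$$\xi=V(I-E)^{-1}\beta,\qquad\Gamma=V(I-E)^{-1}U,$$

where the inverses are geometric series. The coefficients of these series have size $d\times1$ or $d\times d$, whatever $n$ is. A subscript $j$ will denote the part supported on words of length $jB$. Then $\Gamma_0=0$ and

$$\|Y_j\|\le1,\quad\|Z_j\|\le2d,\quad\|\xi_j\|\le\lambda^j,\quad\|\Gamma_j\|\le2d\lambda^{j-1}. \tag{3}$$

The first coordinate of $Y_j$ is the law $f^\infty$ on $\Sigma^{jB}$.

Since $M-E=UV$, we have

$$(I-M)^{-1}-(I-E)^{-1}=(I-E)^{-1}UV(I-M)^{-1}=(I-M)^{-1}UV(I-E)^{-1}.$$

The first form gives $Y=\xi+\Gamma Y$. The second gives $Z(I-\Gamma)=I$.

**Step 3: Stability.** Let primes refer to a second automaton in $\mathcal C$, possibly of a different size. Subtracting the two renewal equations and multiplying on the left by $Z$ gives

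$$Y-Y'=Z\big[(\xi-\xi')+(\Gamma-\Gamma')Y'\big].$$

Put $\Delta=\sum_j(\|\xi_j-\xi'_j\|+\|\Gamma_j-\Gamma'_j\|)$. By (3), each homogeneous part of the bracket has norm at most $\Delta$. Therefore

$$\|Y_j-Y_j'\|\le2d(j+1)\Delta. \tag{4}$$

**Step 4: Counting.** The parts $\xi_j,\Gamma_j$ with $j\le k$ have at most $D$ scalar entries in total, all in $[-2d,2d]$. Divide this range into intervals of length at most $\lambda^k/D$. This partitions $\mathcal C$ into at most $(5dD\lambda^{-k})^D$ cells. Choose one automaton from each nonempty cell.

For two automata in the same cell,

$$\Delta\le\lambda^k+\sum_{j>k}(4d\lambda^{j-1}+2\lambda^j)\le11d\lambda^k .$$

Apply (4) with $j=\ell$ and marginalize to the first $\ell$ symbols. The total variation distance is at most $11d^2(\ell+1)\lambda^k\le\ell\delta$. $\square$

**Proof of Lemma 5:** Fix $\mathbb A$ and its representative $\mathbb A'$. Averaging over $\mathcal N$ costs at most $\ln|\mathcal N|$, so it suffices to study the distribution $Q_{[1,t]}$ built from $\mathbb A'$.

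For an interval $J$ of the tree, let $p_J$ be the true probability of the observed symbols $x_J$ given all earlier symbols. Call $J$ *bad* if $p_J>2q^hQ_J^0(x_J)$. Intervals of length at most $h$ are never bad.

For a longer interval, let $v$ be its last $|J|-h$ symbols, and let $\nu$ be their law given the history before $J$. Since $p_J\le\nu(v)$, a bad interval has $\nu(v)>2f^\infty_{\mathbb A'}(v)$. By (2) and Lemma 1,

$$\mathbb P[J\text{ is bad}]\le2(1/t+|J|\delta).$$

The tree has $t-1$ intervals that are not singletons, of total length at most $t\lceil\log_2t\rceil$. So the expected number of bad intervals is at most $2+2t\delta\lceil\log_2t\rceil$.

Starting from $[1,t]$, split bad intervals until none of the current pieces is bad. If this takes $N$ splits, it visits $2N+1$ intervals and ends with a partition into $N+1$ pieces. The product of $p_J$ over these pieces is $\rho^t_{\mathbb A}(x_{1:t})$. Hence

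$$Q_{[1,t]}(x_{1:t})\ge2^{-(2N+1)}(2q^h)^{-(N+1)}\rho^t_{\mathbb A}(x_{1:t})\ge(8q^h)^{-(N+1)}\rho^t_{\mathbb A}(x_{1:t}).$$

Taking logarithms and expectations finishes the proof. $\square$

**Proof of the upper bound in Theorem 1:** Fix $\theta<\theta_1<\vartheta<1$. Choose $b$ with $C\theta^b\le\theta_1^b$. Then choose $m$ so large that $B=bm$ satisfies

$$(m+1)\theta_1^{b(m-1)}\le\vartheta^B/2,\qquad\vartheta^B\le1/2 .$$

Lemma 3 with $\eta=\vartheta^B/(2m^2q^B)$ gives every member of $\mathcal P(C,\theta)$ a $(B,d,\vartheta^B)$-decomposition. Here $B$ and $d$ depend on neither $t$ nor the automaton.

Let $k$ be the least positive integer with $(q/\vartheta)^{Bk}\ge t$, and put $\gamma'=\ln(1/\vartheta)/\ln(q/\vartheta)$. Then both $q^{Bk}$ and $t\vartheta^{Bk}$ are $O(t^{1-\gamma'})$. Lemmas 4 and 5, with $h=O(\ln t)$, give $\mathcal R_t=O(t^{-\gamma'}\ln^2t)$. Finally, $\gamma'\to\gamma$ as $\vartheta\downarrow\theta$. $\square$

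**Proof of the upper bound in Theorem 4:** Put $k=\lceil\sqrt{\ln t}\,\rceil$ and $\lambda=e^{-k}$, so that $\lambda^k\le1/t$. Since $\mu_b=0$, Lemma 3 with $m=2$ and $\eta=\lambda/(4q^{2b})$ gives a $(2b,d,\lambda)$-decomposition with $d=O(\lambda^{-2})$. In Lemma 4, both $\ln|\mathcal N|$ and $t\delta$ are then at most $e^{O(k)}$. Apply Lemma 5 with $h=b$. $\square$

## C. Lower Bounds for Probabilistic Automata

**Proof of the lower bound in Theorem 1:**

**Step 1: Construction.** Name two of the letters $0$ and $1$. Given $k$, put

$$h=\lceil\log_2(2k)\rceil,\qquad s=\frac{(\theta/q)^h}{2k},\qquad a=s\theta(\theta/q)^k .$$

Let $\Phi:\Sigma^k\to\{0,1\}$ be uniformly random. The automaton has an idle state, where it starts, and one state for each word of length at most $k$.

- From the idle state, with probability $s$ it emits $1$ and moves to $\epsilon$. Otherwise it emits $0$ and stays idle.
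- From a word $u$, with probability $1-\theta$ it *aborts*: it emits $0$ and becomes idle.
- If it does not abort and $|u|<k$, it emits a uniform letter $\sigma$ and moves to $u\sigma$.
- If it does not abort and $|u|=k$, it emits $\Phi(u)$ and becomes idle.

Since $s\le\theta$, every state leads to the idle state in one step with probability at least $1-\theta$. Thus $\mu_j\le\theta^j$.

**Step 2: The signal.** Call $u\in\Sigma^k$ *good* if it has no run of $h$ zeros. The fraction of good words is at least $1-kq^{-h}\ge1/2$. For a good $u$, let $p_u$ be the probability of emitting $1u1$ from the idle state. The path that never aborts contributes $a\Phi(u)$.

In any other path, each abort begins a stretch that runs through the remaining zeros of the current run and ends with a restart on the letter $1$. Such a stretch has length at most $h$ and probability at most $s$. After a restart, too few letters remain to reach depth $k$. So every letter outside the stretches, apart from the initial $1$, has probability $\theta/q$.

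A path is determined by the positions of its aborts, which lie among the $k$ positions of $u$. The paths that abort therefore contribute at most

$$s(\theta/q)^{k+1}\sum_{j\ge1}\binom kj\big(s(q/\theta)^h\big)^j=\frac aq\Big[\Big(1+\frac1{2k}\Big)^k-1\Big]\le\frac a2 .$$

Hence $p_u\le a/2$ if $\Phi(u)=0$, and $a\le p_u\le3a/2$ if $\Phi(u)=1$.

**Step 3: Decoding.** Cut time into segments of length $2k+3$. Call a segment a *trial* if its first $k+1$ letters are $0$. Those letters force the automaton to be idle, because an excursion in progress ends within $k+1$ steps and a new one begins with $1$. By the strong Markov property, the last $k+2$ letters of successive trials of the infinite trajectory are i.i.d. samples from the idle state.

Given the past, a segment is a trial with probability at least $(1-\theta)(1-s)^k\ge(1-\theta)/2$. So for $k=O(\ln t)$, with probability tending to one there are at least

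$$N=\Big\lfloor\frac{1-\theta}4\Big\lfloor\frac t{2k+3}\Big\rfloor\Big\rfloor$$

trials by time $t$. Guess $\Phi(u)=1$ when $1u1$ appears in more than $3Na/4$ of the first $N$ trials. By Chebyshev's inequality, the error probability is $O(1/(Na))+o(1)$, uniformly over good $u$.

**Step 4: Choice of $k$.** Take the largest $k$ with $(q/\theta)^k\le t/(\ln t)^{c_0}$. Since $s\ge k^{-O(1)}$, a large enough constant $c_0=c_0(q,\theta)$ ensures $Na\to\infty$. For large $t$, Lemma 2 then gives

$$t\mathcal R_t\ge\frac{q^k}6=\frac16\big((q/\theta)^k\big)^{1-\gamma}\ge\frac{t^{1-\gamma}}{(\ln t)^{O(1)}}.\qquad\square$$

**Proof of the lower bound in Theorem 4:** Since $\mathcal P_1\subseteq\mathcal P_b$, we may assume $b=1$. Use four letters $(u,z)\in\{0,1\}^2$, and let $\Phi:\{0,1\}^k\to\{0,1\}$ be uniformly random.

Let $\mathcal T$ be the set of binary words of length less than $k$. For $v\in\mathcal T$ and a bit $u$, define a successor $v\cdot u$ and a sign $e(v,u)$ as follows.

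- If $|v|<k-1$, then $v\cdot u=vu$ and $e(v,u)=1$.
- If $|v|=k-1$, then $v\cdot u=\epsilon$ and $e(v,u)=(-1)^{\Phi(vu)}$.

The hidden states are i.i.d., and uniform among the maps $s:\mathcal T\to\{\pm1\}$ with $s(\epsilon)=1$. Thus $\mu_1=0$. On moving from $s$ to $s'$, the automaton emits $(u,z)$ with probability

$$\frac14\Big[1+2^{-k}(-1)^z\sum_{v\in\mathcal T}e(v,u)\,s(v)\,s'(v\cdot u)\Big].$$

These numbers sum to one, and they are nonnegative because $|\mathcal T|<2^k$.

For $w\in\{0,1\}^k$, consider the statistic $G_w=\mathbb I\{u_{1:k}=w\}(-1)^{z_1+\dots+z_k}$ of $k$ consecutive letters. Given the hidden states, its mean is

$$\prod_{j=1}^k\Big[2^{-k-1}\sum_{v_j\in\mathcal T}e(v_j,w_j)\,s_{j-1}(v_j)\,s_j(v_j\cdot w_j)\Big].$$

We have $\mathbb E[s(v)s(v')]=\mathbb I\{v=v'\}$ and $\mathbb E[s(v)]=\mathbb I\{v=\epsilon\}$. So the only term that survives averaging has $v_1=\epsilon$ and $v_{j+1}=v_j\cdot w_j$. This gives

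$$\mathbb EG_w=2^{-k^2-k}(-1)^{\Phi(w)} .$$

Segments separated by one letter use disjoint hidden states. The trajectory therefore provides $\lfloor t/(k+1)\rfloor$ independent copies of $G_w$. By Chebyshev's inequality, the sign of their average decodes $\Phi(w)$ with error probability at most $4^{k^2+k}/\lfloor t/(k+1)\rfloor$. This tends to zero for $k=\lfloor\frac12\sqrt{\log_2t}\rfloor$. Lemma 2 gives $t\mathcal R_t\ge2^k/3$ for large $t$. $\square$

## D. Bounds for Stochastic Weighted Automata

**Proof of Lemma 6:** Condition on the positions of the markers $\#$ and on all the $u_i$. The $z$-values in different frames are then independent, and within each frame they are uniform on the solutions of (1). The same law results if, in each frame, we overwrite the $z$-values of any $m$ consecutive pairs, chosen as a function of the frame's position.

**Step 1: Mixing.** Consider the gap $[1,2m-1]$. Suppose a frame $[i,i+k]$ contains both $m-1$ and $m$. It then has $m$ consecutive pairs inside the gap: those at $[1,m]$ if $i\le0$, and those at $[i+1,i+m]$ otherwise. In such a frame we overwrite these positions.

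Every other frame lies within $(-\infty,m-1]$ or within $[m,\infty)$. So $(x_i)_{i\le0}$ is a function of $(y_i)_{i\le m-1}$, and $(x_i)_{i\ge2m}$ is a function of $(y_i)_{i\ge m}$. These two sequences are independent.

By stationarity, for all words $u,v$ and all $j\ge2m-1$,

$$\alpha^\top A_u(A^j-\beta\alpha^\top)A_v\beta=0 .$$

In a minimal automaton, the vectors $\alpha^\top A_u$ span the whole space, and so do the vectors $A_v\beta$. Hence $A^j=\beta\alpha^\top$, and $\mu_j=0$ for any choice of cone.

**Step 2: Size.** Let $r=2$ and $m=1$. Define

$$g_i=(-1)^{z_{i+1}+\dots+z_{i+k}+\Phi(u_{i+1},\dots,u_{i+k})}$$

if $[i,i+k]$ is a frame of $y$, and $g_i=0$ otherwise. The uniform law on the solutions of (1) has density $1+g_i$. So for a word $w$ of length $\ell$,

$$f(w)=\mathbb E\Big[\mathbb I\{y_{1:\ell}=w\}\prod_{i=1-k}^{\ell}(1+g_i)\Big].$$

Expand the product. Terms involving overlapping intervals are zero. A term has mean zero if one of its frames has a pair outside $[1,\ell]$, as we see by flipping the $z$-value of that pair. What remains is a sum over families of disjoint frames in $[0,\ell]$, in which a marker at position $0$ contributes the factor $p$.

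The function $(-1)^\Phi$ is computed by a layered weighted program with $\min\{2^j,2^{k-j}\}$ nodes in layer $j$, for $0\le j\le k$. Up to layer $k/2$, a node stores the bits read so far. The next transition guesses the remaining bits and applies the sign, and later layers check the guess. There are $3\cdot2^{k/2}-2$ nodes in total.

We turn this program into a weighted automaton.

- The node of layer $k$ has a loop of weight one on every letter, and an edge of weight one to layer $0$ on $\#$.
- The letter $(u,z)$ follows the program's edges for $u$, with an extra factor $(-1)^z$.
- Every transition on a letter is further multiplied by the probability of that letter under $y$.
- The initial weights are $1$ on layer $k$ and $p$ on layer $0$. The final weight is $1$ on layer $k$. All other initial and final weights are zero.

Its paths enumerate exactly the remaining terms, so it computes $f$. $\square$

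**Proof of Lemma 7:** Draw $\Phi$ uniformly. Cut the trajectory into $S=\lfloor t/(2k+1)\rfloor$ segments of length $2k+1$, and fix $w\in\mathbb Z_r^k$.

Frames starting at the first $k+1$ positions of a segment lie inside it and are mutually exclusive. So a segment contains a frame whose $u$-values spell $w$ with probability

$$(k+1)\,p\,(1-p)^kr^{-k}\ge r^{-k}/e,$$

independently across segments. Such a frame reveals $\Phi(w)$ through (1). Therefore

$$I(\Phi(w);x_{1:t})\ge m\ln r\,\big(1-e^{-Sr^{-k}/e}\big)\ge0.3\,m\ln r\cdot\min\{1,Sr^{-k}\}.$$

The last step uses concavity and $1-e^{-1/e}>0.3$. Sum over $w$ and apply Lemma 2. $\square$

**Proof of Theorem 2:**

**Step 1: Lower bound.** Take $r=\lfloor\sqrt{q-1}\rfloor\ge2$. Then $q\le(r+1)^2\le r^4$.

Let $j_0$ be the largest $j$ with $C\theta^j\ge1$, and put $m=\lfloor j_0/2\rfloor+1$. We have $\mu_j\le1\le C\theta^j$ for $j\le j_0$, and Lemma 6 gives $\mu_j=0$ for $j>j_0$. So every $\mathbb A_\Phi$ lies in $\mathcal W(C,\theta)$.

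When $C\ge2$, Bernoulli's inequality gives $1-(j_0+1)(1-\theta)\le\theta^{j_0+1}<1/2$. Consequently

$$\tau\le j_0+1+\frac1{1-\theta}\le3(j_0+1)\le6m .$$

Lemma 7 with $k=\lceil\log_rt\rceil$ now yields

$$\mathcal R_t\ge(0.15-o(1))\frac{m\ln^2r}{\ln t}\ge\Big(\frac{0.15}{96}-o(1)\Big)\frac{\tau\ln^2q}{\ln t}.$$

Taking $m=1$ instead gives $\Omega(1/\ln t)$ on $\mathcal W_1$, which is contained in every $\mathcal W(C,\theta)$.

**Step 2: One block law serves all histories.** From here on, $C\ge1$ is arbitrary. Given $L$, let $Q^*$ be a distribution on $\Sigma^L$ with

$$Q^*(v)\ge\sum_{j=0}^L2^{-j-1}q^{-j}f^\infty(v_{j+1:L}).$$

One exists because the right side has total mass less than one.

Let $\nu$ be the law of $L$ symbols from any state vector, and let $\nu_j$ be the law of the last $L-j$ of them. Let $T(v)$ be the least $j\le L$ with $\nu_j(v_{j+1:L})\le2f^\infty(v_{j+1:L})$. The value $j=L$ always qualifies. By (2) and Lemma 1, $\nu\{T>j\}\le2\mu_j$, so $\mathbb E_\nu T\le2\tau$.

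Since $\nu(v)\le\nu_T(v_{T+1:L})\le4(2q)^TQ^*(v)$, we get

$$\mathrm{KL}(\nu\|Q^*)\le\ln4+2\tau\ln(2q)\le6\tau\ln q .$$

**Step 3: Upper bound.** This step is a block version of the argument of Sharan et al. (2018). Cut the trajectory into $\lfloor t/L\rfloor$ blocks of length $L$. By the chain rule, predicting every block with $Q^*$ costs at most $6\tau(t/L)\ln q$.

The learner does not know $Q^*$. However, the uniform mixture of all i.i.d. laws on blocks gives each sequence at least $(t+1)^{-q^L}$ times its probability under any one of them. Predicting the leftover symbols uniformly, we obtain

$$\mathcal R_t\le\frac{6\tau\ln q}L+\frac{q^L\ln(t+1)+L\ln q}t .$$

Take $L=\lfloor0.9\log_qt\rfloor$. $\square$

**Proof of Theorem 3:**

**Step 1: Lower bound.** Take $r=2$ and $m=1$. Let $k\ge2$ be the largest even integer with $3\cdot2^{k/2}\le n$ and $2^k\le t$. Then $2^k\ge\min\{n^2/36,t/4\}$ and $\lfloor t/(2k+1)\rfloor=\Omega(t/\ln t)$. Apply Lemmas 6 and 7.

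**Step 2: Upper bound.** Write each SWFA in an Auerbach basis for $\|\cdot\|_\beta$, and pad with zeros to dimension $n$. All its weights then lie in $[-1,1]$.

For every $\ell$, each coordinate of $\alpha^\top A_w$ has absolute sum at most one over $w\in\Sigma^\ell$, because $|\alpha^\top A_wv|\le f(w)$ on the unit ball. The same is true of each coordinate of $A_w\beta$, because every signed sum $\sum_w\pm A_w\beta$ lies in the unit ball.

Suppose two automata have weights that differ by at most $\zeta$. Replacing one factor at a time shows that their laws on $\Sigma^t$ are within $(tqn^2+2n)\zeta$ in $\ell_1$. So there is a finite set of automata, of log-cardinality $O(qn^2\ln(qnt))$, that approximates each law $\rho$ of the class by some $\rho'$ within total variation $1/t$.

By (2), the divergence from $\rho$ to the equal mixture of $\rho'$ and the uniform law is at most $\ln4+(2/t)\ln(2q^t)$. Averaging these mixtures over the finite set proves the claim. $\square$
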